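# Quantile Bandits with Ranking Feedback: Sharp Exponents for Exact and Approximate Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard algorithms for finding the arm with the highest $q$-quantile use the rewards only through comparisons, but they compare rewards from the whole experiment. We determine the cost of identification when rewards can be compared only within blocks of $m$ pulls. Let $\Delta$ be the suboptimality gap of Nikolakakis, Kalogerias, Sheffet and Sarwate, and let $H=\pi^2q(1-q)/(m\Delta^2)$. Throughout the range $1/\Delta\ll m\ll 1/\Delta^2$, the optimal number of blocks is $\exp((1+o(1))H)$, and a successive elimination algorithm attains it. For continuous rewards, a promise that the gap is at least $\Delta$ lowers the exponent to $H/4$. Finding a $\Delta$-optimal arm among $K$ arms has exponent $(1-1/K)^2H$. All three constants are sharp.

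## I. Introduction

In a quantile bandit, a learner samples from $K$ unknown distributions and looks for the one with the largest $q$-quantile. Nikolakakis et al. [1] measure the difficulty of this task by a gap $\Delta$, the probability mass that must be moved to reverse the order of two quantiles. They show that about $\Delta^{-2}$ pulls per arm are sufficient, and necessary in the worst case.

Their gap is invariant under increasing transformations of the rewards, and their algorithms only compare rewards with one another. However, they sort about $\Delta^{-2}$ rewards on one common scale. Often only a limited number of rewards share a scale:

1. Arms are treatments, and each assay plate distorts its measurements by its own unknown increasing function.
2. Arms are text generators, and each judge ranks one batch of outputs.
3. Arms are servers, and latencies are comparable only within one load test.

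Ranking within blocks is the classical remedy in such settings [2]. We ask how many blocks of $m$ pulls are needed when only these rankings are observed. Our contributions are the following.

- We give a successive elimination algorithm that does not know the gap and allows arbitrary distributions (Theorem 3).
- We prove lower bounds with matching exponents against all adaptive algorithms (Theorem 4). Working without a promise on the gap raises the number of blocks to its *fourth power*. With a common scale it costs only a logarithmic factor.
- We find the sharp exponent for approximate identification (Theorem 5). Here *the number of arms enters the exponent*.

### A. Prior Work

Best-quantile identification with a common scale is studied in [1], [3], [4], [5], and with one-bit threshold feedback in [6]. Dueling and subset-ranking bandits [7], [8] use feedback like ours, but define the best arm through winning probabilities or a parametric model. We know of no earlier sample complexity bounds for quantile identification from block rankings.

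For two arms, the probabilities of the rankings are iterated integrals of a monotone path, or subsequence densities of a word limit. Recovery of these objects as $m\to\infty$ is studied in [9], [10]. Those works do not address the number of blocks needed at a given $m$.

*1) Comparison with binomial mixtures.* The closest rates arise in learning a mixture of binomials [11], [12]. Vinayak et al. [12] obtain error of order $(m\log n)^{-1/2}$ from $n$ coins tossed $m$ times each. Our first algorithm follows their strategy of approximating by a polynomial and bounding its Bernstein coefficients. Their bounds match up to constants, which here would leave a gap in the exponent. Their lower bound matches moments. This does not suffice for us, because the law of a ranking depends nonlinearly on the arms.

*2) Classical tools.* We use Favard's kernel [13] in the manner of Nikol'skii [14], and Derriennic's computation of the spectrum of the Durrmeyer operator [15]. Our hard instances for $K\ge3$ are related to nontransitive dice [16].

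## II. Problem Statement

Arm $i$ has CDF $F_i$ and quantile function $F_i^{-1}(s)=\inf\{x:F_i(x)\ge s\}$. For exact identification we assume that a unique arm $i^*$ maximizes $F_i^{-1}(q)$.

**Definition 1** ([1], [5]). If $F^{-1}(q)<G^{-1}(q)$, their *gap* is
$$\Delta(F,G)=\sup\{0\le\eta<\min(q,1-q):\ F^{-1}(q+\eta)\le G^{-1}(q-\eta)\}.$$
We write $\Delta_i=\Delta(F_i,F_{i^*})$. Arm $i$ is *$\Delta$-optimal* if $F_i^{-1}(q+\Delta)\ge F_j^{-1}(q-\Delta)$ for all $j$.

In a *block*, the learner chooses $m$ arms, with repetition allowed. Fresh independent rewards are drawn, and the learner sees only their ranking, including ties. Blocks may be chosen adaptively. An algorithm *succeeds within $n$ blocks* if, with probability at least $1-\delta$, it stops by block $n$ with a correct answer.

We consider the least $n$ for which each of the following tasks is possible.

- **Exact identification ($n_{\rm ex}$).** Succeed within $n$ blocks whenever all gaps are at least $\Delta$, and return a wrong arm with probability at most $\delta$ on every instance.
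- **Identification under a promise ($n_{\rm pr}$).** Succeed within $n$ blocks whenever the CDFs are continuous and all gaps are at least $\Delta$.
- **Approximate identification ($n_{\rm ap}$).** Succeed within $n$ blocks on every instance, where any $\Delta$-optimal arm is a correct answer.

Throughout, $q\in(0,1)$, $K\ge2$ and $\delta\in(0,1/K)$ are fixed. Limits are taken along any sequence with $m\Delta\to\infty$ and $m\Delta^2\to0$. Constants $C$ may depend on fixed parameters, but not on $m$, $\Delta$ or the arms.

**Theorem 1.** Let $H=\pi^2q(1-q)/(m\Delta^2)$. Then
$$\frac{\log n_{\rm ex}}{H}\to1,\qquad \frac{\log n_{\rm pr}}{H}\to\frac14,\qquad \frac{\log n_{\rm ap}}{H}\to\Big(1-\frac1K\Big)^2.$$

Theorem 1 follows from Theorems 3–5. Larger blocks can simulate smaller ones. Hence each task is solvable with $\mathrm{poly}(1/\Delta)$ blocks if and only if $m=\Omega(\Delta^{-2}/\log(1/\Delta))$.

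## III. Concentration Bound

### A. The Gap as a Point on a Curve

Fix two CDFs $F,G$ and $\lambda\in(0,1)$. An *item* has label $+$ with probability $\lambda$ and label $-$ otherwise. It also has an independent uniform level $s\in(0,1)$. Its reward is $F^{-1}(s)$ for label $+$ and $G^{-1}(s)$ for label $-$. Order items by reward, breaking ties first with $+$ before $-$ and then by level.

A *$\lambda$-block* for $(F,G)$ consists of $m$ independent items. The learner draws the labels itself, so the ranking reveals the sorted sequence of labels.

The *position* $T$ of an item is the probability that an independent item precedes it. By symmetry $\mathbb E T^k=1/(k+1)$ for all $k$. Thus $T$ is uniform, and it almost surely orders the items correctly. Define
$$A(t)=\mathbb P(T\le t\mid+),\qquad B(t)=\mathbb P(T\le t\mid-),\qquad y(t)=A(t)-t.$$
Then $A$ and $B$ are nondecreasing, $\lambda A(t)+(1-\lambda)B(t)=t$, and $y(0)=y(1)=0$. For $\lambda=1/2$, the function $y$ is $1$-Lipschitz. If in addition $F$ and $G$ are continuous, exchanging them changes the sign of $y$.

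**Lemma 1.** Let $s,s'\in(0,1)$ and $t=\lambda s+(1-\lambda)s'$.

(a) If $F^{-1}(s)\le G^{-1}(s')$, then $A(t)\ge s$ and $B(t)\le s'$. Otherwise $A(t)\le s$ and $B(t)\ge s'$.

(b) Let $\lambda=1/2$. If $F^{-1}(q)<G^{-1}(q)$, then $y(q)=\Delta(F,G)$. If $F^{-1}(q)>G^{-1}(q)$, then $y(q)\le0$.

*Proof.* Suppose $A(t)<s$, or equivalently $B(t)>s'$. Then $T(-,s')\le t<T(+,s)$, so $G^{-1}(s')<F^{-1}(s)$. Likewise, $A(t)>s$ implies $F^{-1}(s)\le G^{-1}(s')$. This proves (a). For (b), take $s=q+\eta$ and $s'=q-\eta$. The inequality in Definition 1 then holds for $\eta<y(q)$ and fails for $\eta>y(q)$. ∎

### B. Rank Statistics

Let $\beta_k$ be the $\mathrm{Beta}(k,m-k)$ density. Every polynomial $r$ of degree at most $m-2$ has a unique expansion $r=\sum_{k=1}^{m-1}\gamma_k\beta_k$. Let $C_k$ count the labels $+$ among the $k$ lowest items of a block. Set
$$S(r)=\frac1m\sum_k\gamma_k\Big(\frac{C_k}{\lambda}-k\Big),\qquad V(r)=\sum_k|\gamma_k|.$$

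**Theorem 2** (Concentration Bound). Let $\bar S$ be the average of $S(r)$ over $n$ independent $\lambda$-blocks. For $x>0$ and either sign,
$$\mathbb P\Big(\pm\Big(\bar S-\int_0^1yr\Big)>x\Big)\le\exp\big(-2\lambda^2nmx^2/V(r)^2\big).$$

*Proof.* Given $T=t$, an item has label $+$ with probability $\lambda A'(t)$. Integration by parts gives
$$\frac1m\mathbb E\Big(\frac{C_k}\lambda-k\Big)=\int_0^1y'(t)\,\mathbb P\big(\mathrm{Bin}(m-1,t)<k\big)\,dt=\int_0^1y\beta_k.$$
Replacing one item changes each $C_k$ by at most one, so it changes $\bar S$ by at most $V(r)/(\lambda nm)$. McDiarmid's inequality for the $nm$ items completes the proof. ∎

We want $\int yr$ to be close to $y(q)$ while $V(r)$ stays small. Let
$$\mathrm{bias}(r)=\sup_y\Big|y(q)-\int_0^1 yr\Big|,$$
where $y$ ranges over $1$-Lipschitz functions vanishing at $0$ and $1$.

A *multiplier* is an even continuous function $\mu$ with $\mu(0)=1$ that is $C^2$ on $[-1,1]$ and zero outside $(-1,1)$. Write $t=\sin^2(\theta/2)$ and $q=\sin^2(\theta_0/2)$, with angles in $[0,\pi]$. Define
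$$r_{\mu,N}(t)=\frac4\pi\sum_{k=1}^{N-1}\mu(k/N)\sin(k\theta_0)\frac{\sin k\theta}{\sin\theta}.$$
This is a polynomial in $t$ of degree at most $N-2$. Appendix A proves the following.

**Lemma 2.** Let $r=r_{\mu,N}$ for a fixed multiplier $\mu$.

(a) If $N/m\to0$ and $N^2/m\to\infty$, then $V(r)^2\le\exp((1+o(1))N^2/m)$.

(b) If $\mu(s)=\frac{\pi s}2\cot\frac{\pi s}2$ on $[-1,1]$, then $\mathrm{bias}(r)\le\frac{\pi\sqrt{q(1-q)}}{2N}+CN^{-3/2}$.

(c) Let $\mu\in C^\infty(\mathbb R)$ and $N=\lceil\Omega\sqrt{q(1-q)}/\Delta\rceil$, with $\Omega>0$ fixed. Put $\kappa_\Delta(x)=\Delta\, r(q+\Delta x)$ when $q+\Delta x\in[0,1]$, and zero otherwise. Then
$$\int(1+|x|)\,|\kappa_\Delta-\kappa|\,dx\to0,$$
where $\kappa$ is the Schwartz function with $\int\kappa(x)e^{i\xi x}dx=\mu(\xi/\Omega)$.

## IV. Optimal Best-Arm Identification from Rankings

### A. Successive Elimination Algorithm

Let $r_n$ attain the minimum in the convex problem
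$$\mathrm D(n)=\min_{\deg r\le m-2}\Big\{\mathrm{bias}(r)+V(r)\sqrt{\frac{2\log(4Kn^2/\delta)}{nm}}\Big\}.$$
Neither $r_n$ nor $\mathrm D(n)$ depends on the data or the gaps.

> **Algorithm 1.** Start with all arms active. For $n=1,2,\dots$, until one arm remains:
> 1. For each ordered pair $(i,j)$ of distinct active arms, play a $\frac12$-block for $(F_i,F_j)$.
> 2. Let $\hat\Delta_{ij}$ be the average of $S(r_n)$ over the $n$ blocks of this pair.
> 3. While some active pair has $\hat\Delta_{ij}>\mathrm D(n)$, remove $i$.

### B. Analysis

**Theorem 3.** With probability at least $1-\delta$, Algorithm 1 never removes $i^*$, and it removes each other arm $i$ by the first round with $2\mathrm D(n)<\Delta_i$. Moreover,
$$\log n_{\rm ex}\le(1+o(1))H,\qquad \log n_{\rm pr}\le(\tfrac14+o(1))H.$$

*Proof.* Draw the blocks of every pair in advance, and let $y_{ij}$ be the function $y$ for $(F_i,F_j)$. By Theorem 2, Lemma 1(b) and a union bound, with probability at least $1-\delta$,
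$$\hat\Delta_{i^*i}\le y_{i^*i}(q)+\mathrm D(n),\qquad \hat\Delta_{ii^*}\ge\Delta_i-\mathrm D(n)\tag{1}$$
for all $n$ and all $i\ne i^*$. Since $y_{i^*i}(q)\le0$, the first assertion follows.

Under the promise, $y_{i^*i}(q)=-\Delta_i\le-\Delta$. Play $n$ rounds without elimination, where $\mathrm D(n)<\Delta$. By (1), $i^*$ is the only arm $i$ with $\hat\Delta_{ij}<0$ for all $j\ne i$.

It remains to find when $\mathrm D(n)<c\Delta$, for $c\in\{\frac12,1\}$. Fix $\rho>0$ and use the polynomial of Lemma 2(b) with
$$N=\Big\lceil(1+\rho)\frac{\pi\sqrt{q(1-q)}}{2c\Delta}\Big\rceil.$$
Its bias is at most $(1+o(1))c\Delta/(1+\rho)$. It therefore suffices that $n/\log(4Kn^2/\delta)\ge CHV(r)^2$. By Lemma 2(a), this holds for some $n$ with
$$\log n\le\Big(\frac{(1+\rho)^2}{4c^2}+o(1)\Big)H.$$
A round uses fewer than $K^2$ blocks, and $\rho$ is arbitrary. ∎

### C. Lower Bounds

We place the arms on interleaved periodic supports. Their quantile order depends on a phase $z$, which the rankings will barely reveal.

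Fix $\tau\in(0,1)$ and consider the density
$$\varphi(x)\propto e^{\tau(1-q)x}(1+e^x)^{-\tau}.$$
Let $F_\varphi$ be its CDF, $x_q$ its $q$-quantile, and $I=-\int\varphi\,(\log\varphi)''$.

If $X\sim\varphi$, then $U=e^X/(1+e^X)$ has law $\mathrm{Beta}(\tau(1-q),\tau q)$. Hence
$$I=\tau\,\mathbb E[U(1-U)]=\frac{\tau^2q(1-q)}{1+\tau}.$$
The density of $\tau X$ is within a factor $2^\tau$ of $q(1-q)e^{(1-q)x-\max(x,0)}$, whose $q$-quantile is $0$. Therefore
$$\varphi(x_q)^2/I\to q(1-q)\quad\text{as }\tau\to0.\tag{2}$$

Fix an integer $J\ge2$ and a width $w>0$. For $j\in\mathbb Z/J\mathbb Z$, *comb arm $j$ at phase $z$* has density
$$f_z^j(x)=\mathbf 1\{\lfloor x/w\rfloor\equiv j\}\sum_{l=0}^{J-1}\varphi(x+z+lw).$$
For each integer $j$, arm $j\bmod J$ moves the mass that $\varphi(\cdot+z)$ gives to $[jw,(j+J)w)$ into $[jw,(j+1)w)$. Thus
$$F_j(jw)=F_\varphi(z+jw),\qquad F_j=F_\varphi(z+(j+J)w)\ \text{ on }[(j+1)w,(j+J)w].\tag{3}$$

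**Lemma 3.** Suppose $\omega=2\pi/(Jw)$ satisfies $\omega/m\to0$ and $\omega^2/m\to\infty$. Assign at most $m$ pulls to comb arms, and let $P_z$ be the law of their ranking. There is a law $\bar P$, independent of $z$, such that
$$\chi^2(P_z\|\bar P)\le\epsilon_*:=\exp\big(-(1-o(1))\,\omega^2/(mI)\big),$$
uniformly in $z$ and in the assignment.

*Proof.* The function $\log\varphi$ is analytic in $|\operatorname{Im}x|<\pi$. Each of its derivatives of positive order is bounded on $|\operatorname{Im}x|\le1$. Taylor's formula gives, for real $|v|\le1$,
$$\int\frac{|\varphi(x+iv)|^2}{\varphi(x)}dx=\int\varphi\, e^{-v^2(\log\varphi)''+O(v^4)}\le R(v):=e^{Iv^2+Cv^4}.$$
Apply Cauchy–Schwarz to the $J$ terms of $f^j_z$. The $J$ translates of a comb partition the line, so for real $z$,
$$\int\frac{|f^j_{z+iv}|^2}{f_z^j}\le R(v),\tag{4}$$
where the integral is over the comb.

For a ranking $\varpi$, the probability $P_z(\varpi)$ is the integral of a product of these densities over the region with ranking $\varpi$. It is analytic in $|\operatorname{Im}z|<1$ by dominated convergence. It is also $Jw$-periodic, because translating all rewards by $Jw$ preserves the combs and the ranking. Write
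$$P_z=\sum_{k\in\mathbb Z}\hat P_ke^{ik\omega z},\qquad \bar P=\hat P_0.$$

Let $\langle\cdot\rangle$ denote the average over a period of real $z$. For $0<v<1$ and $k\ne0$, shifting the contour gives
$$|\hat P_k(\varpi)|\le e^{-|k|\omega v}\big\langle|P_{z-iv\operatorname{sgn}k}(\varpi)|\big\rangle.$$
Apply Cauchy–Schwarz jointly in $z$ and the rewards, then sum over $\varpi$. The regions partition the reward space, so the resulting integral factorizes over the pulls. By (4),
$$\sum_\varpi\frac{|\hat P_k(\varpi)|^2}{\bar P(\varpi)}\le e^{-2|k|\omega v}R(v)^m.$$
The triangle inequality over $k\neq0$ now gives
$$\chi^2(P_z\|\bar P)\le \frac{4R(v)^m}{(e^{\omega v}-1)^2}.$$
Take $v=\omega/(mI)$. Then $v\to0$ and $mIv^2=\omega v\to\infty$, which proves the lemma. ∎

**Theorem 4.** We have
$$\log n_{\rm ex}\ge(1-o(1))H,\qquad\log n_{\rm pr}\ge(\tfrac14-o(1))H,\qquad\log n_{\rm ap}\ge\big((1-\tfrac1K)^2-o(1)\big)H.$$

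*Proof.* Define $x_\pm$ by $F_\varphi(x_\pm)=q\pm(\Delta+\Delta^2)$. Put $w=(x_+-x_-)/(J-1)$ and $z_j=x_--(j+1)w$. Evaluating (3) at $(j+1)w$ shows that
$$F_j^{-1}(q+\Delta)<F_{j+1}^{-1}(q-\Delta)\quad\text{at phase }z_j.\tag{5}$$
Since $x_+-x_-\sim2\Delta/\varphi(x_q)$, Lemma 3 applies, with
$$\log\frac1{\epsilon_*}\sim\Big(1-\frac1J\Big)^2\frac{\varphi(x_q)^2}{I\,q(1-q)}\,H.\tag{6}$$

Consider the reference experiment that answers each requested block independently from its law $\bar P$. We use $\mathrm{KL}\le\chi^2$, the chain rule and Pinsker's inequality. For any adaptive algorithm, the first $n$ blocks at any phase are within total variation $\sqrt{n\epsilon_*/2}$ of the reference experiment.

*Approximate identification.* Take $J=K$. We may force the algorithm to answer by block $n$. In the reference experiment it returns some arm $j$ with probability at least $1/K$. By (5), that answer is wrong at phase $z_j$. Hence $1/K-\delta\le\sqrt{n\epsilon_*/2}$.

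For the other two tasks we use comb arms $0$ and $1$ only. Map their rewards into $(0,1)$ by an increasing homeomorphism, and add $K-2$ arms uniform on $(-1,0)$. The added arms have gap $\min(q,1-q)$, and their ranks carry no information about $z$.

*Promise.* Take $J=2$. By (5), phases $z_0$ and $z_1$ satisfy the promise and have different best arms. Hence $1-2\delta\le\sqrt{2n\epsilon_*}$.

*Exact identification.* Take any $J$. At phase $z_0$ the algorithm must return arm $1$ within $n$ blocks with probability at least $1-\delta$. Choose $z'$ with
$$F_\varphi(z'+Jw)<q<F_\varphi(z'+(J+1)w).$$
At this phase (3) gives $F_0(2w)<q<F_1(2w)$, so arm $0$ is the unique best arm. Again $1-2\delta\le\sqrt{2n\epsilon_*}$.

In all three cases $n\ge1/(C\epsilon_*)$. Apply (6), and then let $\tau\to0$ using (2). For exact identification, also let $J\to\infty$. ∎

## V. An Algorithm for Approximate Identification

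### A. Reduction to a Two-Arm Test

The next result lets us divide the tolerance unevenly between two arms. Only the total tolerance affects the bound.

**Proposition 1.** Fix reals $s_0<s_1$ and $s_1'<s_0'$, and put $a=s_1-s_0$ and $b=s_0'-s_1'$. Consider the hypotheses
$$\mathcal H_1:\ F^{-1}(q+s_1\Delta)\le G^{-1}(q+s_1'\Delta),\qquad \mathcal H_0:\ F^{-1}(q+s_0\Delta)>G^{-1}(q+s_0'\Delta).$$
They can be distinguished, with any fixed positive error probability, using $\exp\big((4/(a+b)^2+o(1))H\big)$ blocks.

Write $Q_i(s)=F_i^{-1}(q+s\Delta)$, and let $u_l=-1+2(l-1)/(K-1)$ for $1\le l\le K$.

> **Algorithm 2.**
> 1. For each ordered pair $i\ne j$ and each $l<K$, test $Q_i(1)\le Q_j(-1)$ against $Q_i(u_l)>Q_j(u_{l+1})$, with error $\delta/K^3$.
> 2. Draw an edge $i\to j$ if all $K-1$ tests choose the first hypothesis.
> 3. Return an arm from a strongly connected component with no outgoing edge.

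**Theorem 5.** Algorithm 2 returns a $\Delta$-optimal arm with probability at least $1-\delta$. Consequently $\log n_{\rm ap}\le((1-1/K)^2+o(1))H$.

*Proof.* Every test has $a+b=(1-u_l)+(1+u_{l+1})=2K/(K-1)$, which gives the block count. With probability at least $1-\delta$, no test rejects a true hypothesis. Assume this event.

Suppose the returned arm $i$ has $Q_i(1)<Q_j(-1)$ for some $j$. Then $i\to j$ is an edge, so $j$ lies in the component of $i$. Hence there is a path $j=j_1\to\dots\to j_k=i$ with $k\le K$. Using test $l$ on its $l$th edge gives
$$Q_j(-1)=Q_{j_1}(u_1)\le Q_{j_2}(u_2)\le\dots\le Q_i(u_k)\le Q_i(1),$$
a contradiction. ∎

### B. Analysis of the Test

Short windows of consecutive labels reveal the local shape of the curve $(A,B)$. We first show that two different curves with the same shape statistics must be translates of one periodic pattern with a short period.

Set $\lambda=a/(a+b)$ and fix $\Omega>2\pi/(a+b)$. Choose a multiplier $\mu\in C^\infty(\mathbb R)$ that is positive on $(-1,1)$. Let $r$, $\kappa_\Delta$ and $\kappa$ be as in Lemma 2(c).

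Call $g:\mathbb R\to\mathbb R$ *admissible* if both $g$ and its *companion* $h(x)=(x-\lambda g(x))/(1-\lambda)$ are nondecreasing. Admissible functions are $1/\lambda$-Lipschitz. Those vanishing at $0$ form a compact metric space $\mathcal X$ under locally uniform convergence.

The *shape* of $g$ at $x$ is $\sigma_xg=g(x+\cdot)-g(x)\in\mathcal X$. Let $M_g$ be the image of the signed measure $\kappa(x)dx$ under $x\mapsto\sigma_xg$.

**Lemma 4.** Let $g_0,g_1$ be admissible, with companions $h_0,h_1$. Suppose $M_{g_0}=M_{g_1}$ and $\int\kappa g_0=\int\kappa g_1$. Then there are no $x_0,x_1$ such that
$$g_1(x_1)-g_0(x_0)\ge a,\qquad h_0(x_0)-h_1(x_1)\ge b.\tag{7}$$

*Proof.* The measure $M_g$ has total mass $1$ and is carried by the orbit $\{\sigma_xg\}$, which is a countable union of compact sets. Distinct orbits are disjoint. Hence $g_0(x)=g_1(x+z)+c$ for some $z$ and $c$. The set $\Pi=\{p:\sigma_pg_1=\sigma_0g_1\}$ is a closed subgroup of $\mathbb R$.

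*Case 1: $\Pi$ does not meet $(0,2\pi/\Omega]$.* Then $\Pi=\{0\}$, or $\Pi=p\mathbb Z$ with $2\pi/p<\Omega$. Take any $|\xi|<\Omega$ such that $e^{i\xi x}=1$ on $\Pi$. The map $\sigma_xg_1\mapsto e^{i\xi x}$ is a well-defined bounded Borel function on the orbit. Integrating it against both measures gives
$$\mu(\xi/\Omega)=e^{i\xi z}\mu(\xi/\Omega).$$
So $e^{i\xi z}=1$ for every such $\xi$, which forces $z\in\Pi$. Thus $g_0-g_1$ is constant, and the constant is zero because $\int\kappa=1$. The first inequality in (7) now gives $x_1>x_0$, while the second gives $x_1<x_0$.

*Case 2: $\Pi$ contains some $p\in(0,2\pi/\Omega]$.* Over any interval of length $p$, the functions $g_1$ and $h_1$ increase by constants $\alpha,\alpha'\ge0$, where $\lambda\alpha+(1-\lambda)\alpha'=p$. Change $z$ by a multiple of $p$, adjusting $c$, so that $x_0+z\in[x_1,x_1+p]$.

The function $g_1(x+z)-g_1(x)$ is $p$-periodic with mean $\alpha z/p$. Its integral against $\kappa$ equals this mean, since the Fourier transform of $\kappa$ vanishes at all nonzero multiples of $2\pi/p$. Therefore
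$$g_0(x)=g_1(x+z)-\alpha z/p,\qquad h_0(x)=h_1(x+z)-\alpha'z/p.$$
By monotonicity, (7) implies $a\le\alpha z/p$ and $b\le\alpha'(1-z/p)$. In particular $\alpha,\alpha'>0$ and $a/\alpha+b/\alpha'\le1$. Cauchy–Schwarz and the choice of $\lambda$ give
$$(a+b)^2\le\Big(\frac a\alpha+\frac b{\alpha'}\Big)(a\alpha+b\alpha')\le(a+b)p.$$
This contradicts $p\le2\pi/\Omega<a+b$. ∎

*Proof of Proposition 1.* We use $\lambda$-blocks. Extend $A(t)=B(t)=t$ outside $[0,1]$, and put
$$g(x)=\frac{A(q+\Delta x)-q}{\Delta}.$$
This function is admissible, and its companion is obtained from $B$ in the same way.

*Step 1: statistics.* The statistic $S_0=S(r)/\Delta$ has mean $\int(g(x)-x)\kappa_\Delta(x)dx$.

Enumerate as $f_1,f_2,\dots$ the functions on $\mathcal X$ that are finite products of increments over rational intervals, including the empty product. By Stone–Weierstrass, their span is dense in $C(\mathcal X)$. For each fixed $j$ we construct a statistic $S_j$ of one block such that, uniformly over $F$ and $G$,
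$$\mathbb ES_j=\int f_j\,dM_g+o(1),\qquad S_j^2\le\exp\big((\Omega^2/\pi^2+o(1))H\big).\tag{8}$$

Choose a constant $W$ such that $[-qW,(1-q)W]$ contains the intervals of $f_j$. Let $L=\lceil Wm\Delta\rceil$ and $m'=m-L$, so that $L\to\infty$ and $m'\sim m$. Given a word of $L$ labels, estimate the increment over an interval $\mathcal I$ by
$$\frac{W}{\lambda L}\,\#\{l\le L:\ \text{letter $l$ is $+$ and }(l/L-q)W\in\mathcal I\}.$$
Let $\hat f_j$ be the product of these estimates. It is bounded by a constant. Let $\gamma'_k$ be the coefficients of $r$ for block size $m'$, and set
$$S_j=\sum_{k=1}^{m'-1}\gamma_k'\,\hat f_j(\text{labels of ranks }k+1,\dots,k+L).$$
Lemma 2(a) gives the second part of (8).

To compute the mean, let $T_{(k)}$ be the sorted positions and put $\ell=T_{(k+L+1)}-T_{(k)}$. The vector $(T_{(k)},\ell,1-T_{(k+L+1)})$ is Dirichlet$(k,L+1,m'-k)$. Thus $\ell\sim\mathrm{Beta}(L+1,m')$ is independent of $t=T_{(k)}/(1-\ell)\sim\mathrm{Beta}(k,m'-k)$.

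Given $t$ and $\ell$, the $L$ intermediate items are sorted independent items conditioned to have positions in $[t-t\ell,\,t+(1-t)\ell]$. So the conditional mean $\bar f_j(t)$ of $\hat f_j$ given $t$ does not depend on $k$. We obtain the exact identity
$$\mathbb ES_j=\int_0^1\bar f_j\,r=\int\bar f_j(q+\Delta x)\,\kappa_\Delta(x)\,dx.$$

Fix $x$ and let $t=q+\Delta x$. Since $\ell/\Delta\to W$ in probability, the rescaled window converges to $x+[-qW,(1-q)W]$. Consider the empirical distribution functions of all $L$ positions and of the positions labelled $+$, both normalized by $L$. By the Dvoretzky–Kiefer–Wolfowitz inequality, they are within $O_{\mathbb P}(L^{-1/2})$ of their conditional means.

Since $g$ is Lipschitz, each estimated increment therefore differs from that of $\sigma_xg$ by $o_{\mathbb P}(1)$. So $\bar f_j(q+\Delta x)-f_j(\sigma_xg)\to0$, uniformly over $F$ and $G$. Lemma 2(c) and dominated convergence prove (8).

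*Step 2: separation.* We claim that there is a fixed $d$ with the following property, for all late enough $(m,\Delta)$. The mean vectors of $(S_0,\dots,S_d)$ under any instance of $\mathcal H_1$ and any instance of $\mathcal H_0$ differ by at least $1/d$ in maximum norm.

Otherwise, along a subsequence, there are instances of $\mathcal H_1$ and $\mathcal H_0$ for which the difference of the means of every $S_j$ tends to zero. Let $g_1,g_0$ be their rescaled curves. Put $x_i=\lambda s_i+(1-\lambda)s_i'$. Lemma 1(a) gives
$$g_1(x_1)\ge s_1,\quad h_1(x_1)\le s_1',\quad g_0(x_0)\le s_0,\quad h_0(x_0)\ge s_0'.\tag{9}$$
Thus $g_1(0)$ is bounded below and $g_0(0)$ is bounded above. Their difference is bounded, because $\mathbb ES_0=g(0)\int\kappa_\Delta+O(1)$ and $\int\kappa_\Delta\to1$. So both are bounded.

By Arzelà–Ascoli, we may pass to locally uniform limits, again called $g_1,g_0$. Lemma 2(c) gives $\int\kappa g_0=\int\kappa g_1$, and (8) gives $M_{g_0}=M_{g_1}$. But (9) implies (7), contradicting Lemma 4.

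*Step 3: the test.* By Theorem 2, Lemma 2(a), (8) and Hoeffding's inequality, $\exp((\Omega^2/\pi^2+o(1))H)$ blocks estimate all $d+1$ means within $1/(3d)$ at the required confidence. Choose $\mathcal H_1$ exactly when the estimate is within $1/(3d)$ of the mean vector of some instance of $\mathcal H_1$. Step 2 shows that this test is correct. Finally, $\Omega>2\pi/(a+b)$ was arbitrary. ∎

## VI. Discussion and Future Directions

The gap of [1] continues to govern quantile identification when rewards are comparable only within blocks. The cost, however, becomes exponential in $1/(m\Delta^2)$, and variants of the problem that are nearly equivalent on a common scale have different exponents.

Our results are worst-case statements for fixed $K$, $q$ and $\delta$. Algorithm 1 has a finite-sample guarantee. Algorithm 2 depends on a constant $d$ obtained by compactness, for which we give no explicit bound.

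*Open Problems.* We do not determine the exponent when $m\Delta$ stays bounded. The lower bound for approximate identification uses $\delta<1/K$, and it would be interesting to know whether larger values of $\delta$ enter the exponent.

## Appendix A: Proof of Lemma 2

Let
$$\Phi(x)=\frac1{2\pi}\sum_k\mu(k/N)e^{ikx},\qquad \Psi(\theta)=\Phi(\theta-\theta_0)-\Phi(\theta+\theta_0).$$
Then $r(t)=2\Psi(\theta)/\sin\theta$ and $r\,dt=\Psi\,d\theta$. Norms are $L^2$ norms, over $[0,1]$ for algebraic polynomials and over a period for periodic functions.

**(a)** Apply Parseval's identity to the sequence $\mu(k/N)$ and to its first two differences. The second differences are $O(N^{-2})$, except for two that are $O(N^{-1})$. This gives
$$\|\Phi\|^2\le CN,\qquad\|\sin(x/2)\Phi\|^2\le C/N,\qquad\|\sin^2(x/2)\Phi\|^2\le C/N^2.$$
Since $t-q=\sin\frac{\theta-\theta_0}2\sin\frac{\theta+\theta_0}2$, the same three bounds hold for $\Psi$, $(t-q)\Psi$ and $Z=(t-q)^2\Psi$.

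The function $Z$ is a sine polynomial of degree at most $N+1$. By Cauchy–Schwarz and Hardy's inequality,
$$\|(t-q)^2r\|^2=2\int_0^\pi\frac{Z^2}{\sin\theta}\,d\theta\le C\|Z\|\,\|Z'\|\le CN\|Z\|^2\le C/N.$$
Use this bound away from $q$. Near $q$, use the bounds on $\Psi$ and $(t-q)\Psi$, since $\sin\theta$ is bounded below there. We get
$$\|r\|^2\le CN,\qquad\|(t-q)r\|^2\le C/N.\tag{10}$$

Let $M=m-2$ and $p_k(t)=\binom Mkt^k(1-t)^{M-k}$, so that $\beta_{k+1}=(M+1)p_k$. The Durrmeyer operator is
$$\mathcal Df=(M+1)\sum_kp_k\int_0^1p_kf.$$
By [15], the Legendre polynomial of degree $l\le M$ on $[0,1]$ is an eigenfunction of $\mathcal D$, with eigenvalue $\prod_{j=1}^l\frac{M+1-j}{M+1+j}$.

If $u=\sum c_kp_k$ has degree less than $N$, write $u=\mathcal Df$ with $\deg f<N$. Then $c_k=(M+1)\int p_kf$, and so
$$\frac1{M+1}\sum_kc_k^2=\int_0^1 fu\le\Lambda\|u\|^2,\qquad\Lambda=\prod_{j=1}^{N-1}\frac{M+1+j}{M+1-j}=e^{(1+o(1))N^2/m}.\tag{11}$$

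Now write $r=\sum c_kp_k$. Since $t(1-t)p_k'=(k-Mt)p_k$,
$$\tilde r:=\sum_k(k/M-q)c_kp_k=(t-q)r+t(1-t)r'/M.$$
This polynomial has degree less than $N$. Legendre's differential equation gives $\|\sqrt{t(1-t)}\,r'\|\le N\|r\|$. Hence (10) gives $\|\tilde r\|^2\le C(1/N+N^3/M^2)$.

Finally, apply Cauchy–Schwarz with weights, as in Carlson's inequality, and use (11) for $r$ and $\tilde r$:
$$V(r)^2\le\Big(\frac1{M+1}\sum_k\frac1{N^{-2}+(k/M-q)^2}\Big)\Lambda\big(N^{-2}\|r\|^2+\|\tilde r\|^2\big).$$
The first factor is at most $CN$. Thus $V(r)^2\le C\Lambda(1+N^4/M^2)$, which proves (a).

**(b)** Let $Y$ be the odd $2\pi$-periodic extension of $y(\sin^2(\theta/2))$ from $[0,\pi]$. It is Lipschitz, with $|Y'(\theta)|\le|\sin\theta|/2$. Also $\int_0^1 yr=\int_{-\pi}^\pi Y(\theta)\Phi(\theta_0-\theta)\,d\theta$. Comparing Fourier coefficients gives
$$y(q)-\int_0^1yr=\int_{-\pi}^{\pi}Y'(\theta_0-x)E(x)\,dx,\qquad E(x)=\frac1\pi\sum_{k\ge1}\frac{1-\mu(k/N)}k\sin kx.$$
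For this multiplier, Favard's theorem [13] states that $\int_{-\pi}^\pi|E|=\pi/(2N)$.

The Fourier coefficients of $E$ are $\psi(k/N)/(2\pi iN)$, where $\psi(s)=(1-\mu(s))/s$. The function $\psi$ is Lipschitz, with $|\psi'(s)|\le C/(1+s^2)$. By Parseval's identity,
$$\int_{-\pi}^{\pi}|xE(x)|\,dx\le C\|(1-e^{ix})E\|\le CN^{-3/2}.$$
The claim follows from $|Y'(\theta_0-x)|\le\sqrt{q(1-q)}+|x|/2$.

**(c)** Let $\check\mu(u)=\frac1{2\pi}\int\mu(s)e^{isu}ds$, a Schwartz function. Poisson summation gives
$$\Psi(\theta)=N\check\mu(N(\theta-\theta_0))+O(N^{-2})\quad\text{on }[0,\pi].$$
Put $u=N(\theta-\theta_0)$ and $x=(t-q)/\Delta$. Then $|x|\le C|u|$, and locally uniformly $u\to\Omega x$ and $du/dx\to\Omega$. Since $\kappa_\Delta\,dx=\Psi\,d\theta$, we get $\kappa_\Delta(x)\to\Omega\check\mu(\Omega x)=\kappa(x)$ locally uniformly, and $\int x^2|\kappa_\Delta|\,dx\le C$. These two facts imply (c). ∎

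## References

[1] K. E. Nikolakakis, D. S. Kalogerias, O. Sheffet and A. D. Sarwate, "Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme," arXiv:2006.06792.

[2] M. Friedman, "The use of ranks to avoid the assumption of normality implicit in the analysis of variance," *J. Amer. Statist. Assoc.*, 1937.

[3] B. Szörényi, R. Busa-Fekete, P. Weng and E. Hüllermeier, "Qualitative multi-armed bandits: A quantile-based approach," *ICML*, 2015.

[4] Y. David and N. Shimkin, "Pure exploration for max-quantile bandits," *ECML PKDD*, 2016.

[5] S. R. Howard and A. Ramdas, "Sequential estimation of quantiles with applications to A/B-testing and best-arm identification," *Bernoulli*, 2022.

[6] I. Lau and J. Scarlett, "Quantile multi-armed bandits with 1-bit feedback," *ALT*, 2025.

[7] Y. Yue, J. Broder, R. Kleinberg and T. Joachims, "The K-armed dueling bandits problem," *J. Comput. Syst. Sci.*, 2012.

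[8] A. Saha and A. Gopalan, "PAC battling bandits in the Plackett–Luce model," *ALT*, 2019.

[9] J. Chang, N. Duffield, H. Ni and W. Xu, "Signature inversion for monotone paths," arXiv:1612.04454.

[10] H. Hàn, M. Kiwi and M. Pavez-Signé, "Quasi-random words and limits of word sequences," arXiv:2003.03664.

[11] K. Tian, W. Kong and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

[12] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[13] J. Favard, "Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques," *Bull. Sci. Math.*, 1937. See also R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Ch. 7.

[14] S. M. Nikol'skii, "On the best approximation of functions satisfying a Lipschitz condition by polynomials," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

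[15] M.-M. Derriennic, "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *J. Approx. Theory*, 1981.

[16] Z. Usiskin, "Max-min probabilities in the voting paradox," *Ann. Math. Statist.*, 1964.
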